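# Personalized Federated Learning: Communication Lower Bounds for All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated methods are compared by how much they communicate, but the lower bounds that certify accelerated methods as optimal restrict what a user may compute or send. We remove these restrictions. We study the meta-learning objective of personalized federated learning, which includes ordinary federated learning, with $n$ users, $d$ parameters and condition number $\kappa$. Users know their losses exactly, compute for free, and send arbitrary messages in any number of rounds. We prove that, in high dimension, accuracy $\epsilon$ requires $\Omega(nd\sqrt\kappa\log(1/\epsilon))$ uploaded bits in the worst case, even for quadratic losses. A quantized accelerated method attains this bound up to a factor $\log n$. For a fixed number of users the communication complexity is therefore $\Theta(d\sqrt\kappa\log(1/\epsilon))$. We also show how the lower bound depends on heterogeneity, and prove that the round lower bound of Arjevani and Shamir holds for every protocol that sends substantially fewer than $d^2$ bits.

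## 1 Introduction

Suppose that $n\ge2$ users hold losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and communicate through a server. Fallah, Mokhtari and Ozdaglar [1], building on model-agnostic meta-learning [2], study the problem of training a shared model that each user then adapts by a gradient step:

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=f_i\big(w-\alpha\nabla f_i(w)\big).\tag{1}$$

The case $\alpha=0$ is ordinary federated learning. They bound the number of rounds used by one method, Per-FedAvg, in terms of the heterogeneity of the users. Behind every result of this kind is the question of how much communication the problem itself requires.

This question is unresolved even for quadratic losses. If $F$ has condition number $\kappa$, accelerated gradient descent has each user upload about $\sqrt\kappa\log(1/\epsilon)$ vectors. The lower bounds that match this count assume that iterates stay in a span of earlier gradients, or that users see their own losses only through an oracle. But a user owns its data. It can send sketches of its Hessian, eigenvectors, or any code it likes. For unrestricted protocols, the classical lower bound is of order $nd\log(1/\epsilon)$. That leaves room for a protocol that avoids the cost of ill-conditioning.

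We show that no such protocol exists. Every protocol needs $\Omega(nd\sqrt\kappa\log(1/\epsilon))$ bits (Theorem 4.6), and the method of Section 3 is within a factor $O(\log n)$ of this (Theorem 4.8). Saving more than a constant factor in rounds requires nearly $d^2$ bits (Theorem 4.7). For two users with strongly convex quadratic losses, we determine the cost of personalization for every stepsize $\alpha<1/L$ and every number of adaptation steps (Corollary 4.9).

The proof writes the solution as a sum along a chain of vectors, each obtained from the previous one by the users' private rotations. We show that $O(nd)$ bits move public knowledge only a constant distance along this chain, however those bits are chosen.

**Related Work.** Tsitsiklis and Luo [3] initiated the study of the bit complexity of convex optimization, and Korhonen and Alistarh [4] treated many users. Their bounds are nearly tight for constant $\kappa$ and do not grow with $\kappa$. Bounds of order $d^2$ are known when an exact solution is required or the conditioning may deteriorate with $d$ [5, 6]. To our knowledge, no earlier bound for unrestricted protocols has the factor $\sqrt\kappa$.

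Arjevani and Shamir [7] proved the accelerated round lower bound under Hessian similarity for algorithms that obey a span condition. Without that condition they treated a single round. Restrictions of the same type appear in lower bounds for personalization [8], partial participation [9], compression [10] and networks [11]. Lower bounds for arbitrary randomized algorithms are known in the gradient query model [12], where the loss is hidden from the algorithm. Nearly tight rates for Local SGD under Hessian similarity appear in [13].

Our upper bound combines known ingredients: linear coupling [14], accelerated methods with compression or error compensation [15, 16], and modular quantization [17]. In the lower bound, revealing a chain one link at a time follows the analysis of pointer chasing by Nisan and Wigderson [18]. The subspace built in Lemma 4.4 is a linear-algebraic analogue of density restoration in lifting theorems [19].

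## 2 Personalized Federated Learning as a Communication Problem

A *protocol* produces a string of bits, called the transcript. The bits sent so far determine which user sends the next bit, or that the protocol stops. That bit is an arbitrary measurable function of the user's loss and the transcript. The output $\hat w$ is a function of the final transcript. All of these functions may use a shared random string. The *cost* is the maximum length of the transcript.

Everyone sees the transcript, so messages from the server are free. The model covers local steps, adaptive participation, compression and second-order methods. A protocol has *$k$ rounds* if its transcript consists of $k$ batches. Each batch holds one self-delimiting message per user, which depends only on that user's loss and on earlier batches.

For a quadratic loss $f_i(w)=\frac12w^\top H_iw-\langle c_i,w\rangle$, the chain rule gives

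$$\nabla F_i(w)=(I-\alpha H_i)^2(H_iw-c_i).\tag{2}$$

Personalization therefore replaces each eigenvalue $h$ of $H_i$ by $h(1-\alpha h)^2$. With $t$ adaptation steps, the exponent $2$ becomes $2t$.

## 3 A Quantized Accelerated Method

Suppose that $F$ is $\mu$-strongly convex and $L_F$-smooth, with minimizer $w^*$. Let $[x]_\sigma$ be a nearest point to $x$ in the grid $(\sigma/\sqrt d)\mathbb Z^d$, so that $\|[x]_\sigma-x\|\le\sigma/2$.

> **Algorithm 1 (one epoch).**
>
> **Input:** $x_0$ and $D$ with $\|x_0-w^*\|\le D$.
>
> Set $T=\lceil12\sqrt{L_F/\mu}\rceil$, $a_t=t/(8L_F)$, $A_t=\sum_{l\le t}a_l$, $\sigma=D/(a_T\sqrt{10T})$ and $\tilde p_0=x_0$.
>
> For $t=1,\dots,T$:
> 1. $y_t=(A_{t-1}x_{t-1}+a_t\tilde p_{t-1})/A_t$.
> 2. $\tilde g_t=\frac1n\sum_i[\nabla F_i(y_t)]_\sigma$ and $x_t=y_t-\tilde g_t/L_F$.
> 3. $\tilde p_t=x_0-\frac1n\sum_i\big[\sum_{l\le t}a_l\nabla F_i(y_l)\big]_{a_T\sigma}$.
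>
> **Output:** $x_T$.

Step 3 rounds running sums, so rounding errors do not accumulate in the momentum. Both $\tilde g_t$ and $\tilde p_t-\tilde p_{t-1}$ are known multiples of a sum of integer vectors, one from each user. The users upload linear hashes of these vectors, from which the server decodes the sum (Appendix G). Each epoch starts from the previous output, with $D$ halved.

## 4 Theoretical Results

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

**Definition 4.1.** A protocol is *$\epsilon$-accurate* on a class of problems if, on each of them, $\|\hat w-w^*\|\le\epsilon$ with probability at least $2/3$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable and $L$-smooth, and $\alpha\in[0,1/L]$.

**Assumption 2.** With $f=\frac1n\sum_if_i$, we have $\frac1n\sum_i\|\nabla^2f_i(w)-\nabla^2f(w)\|^2\le\gamma_H^2$ for all $w$, where $\gamma_H\le L$.

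**Assumption 3.** $F$ is $\mu$-strongly convex and $L_F$-smooth, and $\|w^*\|\le1$.

The first two are the smoothness and Hessian similarity conditions of [1]. Under the third, $\|\nabla F(\hat w)\|\le\mu\epsilon$ implies $\|\hat w-w^*\|\le\epsilon$. Our lower bounds therefore also apply to finding approximate stationary points.

### 4.1 A Hard Family of Users

Let $d=2b$, and let $U_1,\dots,U_n$ be independent Haar-distributed orthogonal $b\times b$ matrices. Let $e$ be the first basis vector of $\mathbb R^d$, and put

$$R_i=\begin{pmatrix}0&U_i^\top\\U_i&0\end{pmatrix},\qquad S=\frac1{\sqrt{n-1}}\sum_iR_i.$$

Each $R_i$ is symmetric, and $R_i^2=I$. Given $\beta>0$ and $\eta\in(0,1]$, define $q\in(0,1)$, $\lambda$ and $\zeta$ by

$$q+\frac1q=2+\eta,\qquad\lambda=\frac{\sqrt{1-q^2}}2,\qquad\zeta=\lambda\Big(\frac1q-\frac q{n-1}\Big).$$

We will choose $f_i$, as a function of $U_i$ alone, so that

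$$\nabla F_i(w)=\beta\Big((2+\eta)I-\frac n{\sqrt{n-1}}R_i\Big)w-\beta\zeta e.\tag{3}$$

Then $w^*$ solves $((2+\eta)I-S)w^*=\zeta e$. It is described by the non-backtracking recursion

$$z_{1,i}=e,\qquad u_{j,i}=R_iz_{j,i},\qquad z_{j+1,i}=\frac{\sum_{l\ne i}u_{j,l}}{\sqrt{n-1}},\qquad v_j=\frac{\sum_lu_{j,l}}{\sqrt{n-1}}.$$

**Lemma 4.2.** *Let $1\le N\le b/8$ and $w_N=\lambda(e+\sum_{j=1}^Nq^jv_j)$. Then*

$$((2+\eta)I-S)w_N=\zeta e+\lambda q^N(qv_N-v_{N+1}).\tag{4}$$

*Moreover, consider the Gram matrix of $e$ and all $u_{j,i}$ with $j\le N+1$. Each of its entries differs from that of the identity by at most $CN(n-1)^N/\sqrt b$ in expected absolute value.*

An accurate output must therefore be correlated with the vectors $v_j$ up to depth about $\eta^{-1/2}\log(1/\epsilon)$.

### 4.2 Propagation of Information

Fix $\tau\ge1$ with $\tau/b$ below a small absolute constant. Put $r=\lceil\sqrt{\tau b}\rceil$ and $\xi=(\tau/b)^{1/4}$. For a random vector $x$ and a $\sigma$-field $\mathcal F$, define

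$$\mathcal K(x\mid\mathcal F)=\max_{\dim Y\le r}\mathbb E\big[\|P_Yx\|^2\mid\mathcal F\big].$$

This is the sum of the $r$ largest eigenvalues of $\mathbb E[xx^\top\mid\mathcal F]$. It measures how much of $x$ an observer of $\mathcal F$ can capture in a small subspace.

The next two lemmas share the following setting.

- Alice holds $U$, which is uniform among the orthogonal $b\times b$ matrices with a prescribed restriction to a subspace $E$, where $\dim E\le\tau$.
- Bob holds an independent input $V$, which determines a vector $z\in\mathbb R^b$ with $\|z\|\le1$.
- $M$ consists of the first $s\le\tau b$ bits of a deterministic protocol between them.
- $Y=Y(V,M)$ is any subspace of dimension at most $r$.

**Lemma 4.3.** $\ \mathbb E\|P_YUz\|^2\le\mathbb E\,\mathcal K(z\mid M)+C\xi$.

So $Uz$ is essentially no easier to locate than $z$. This is enough for counting rounds. To count bits, we must also show that new information about $z$ passes to $Uz$ only in part, unless Alice sends order $b$ further bits.

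**Lemma 4.4.** *Let $\theta=1/36$. There is an absolute constant $c_0\in(0,1)$ with the following property. Let $M^-$ be a prefix of $M$ of fixed length. Let $\chi$ be the indicator that Alice sends more than $c_0b$ of the bits of $M$ that follow $M^-$. Then*

$$\mathbb E\|P_YUz\|^2\le(1-\theta)\,\mathbb E\,\mathcal K(z\mid M^-)+\mathbb E\big[(\theta+\chi)\,\mathcal K(z\mid M)\big]+C\xi.$$

When $M^-=M$ this reduces to Lemma 4.3. Applying the lemmas along the chain gives the following.

**Proposition 4.5.** *Let $1\le k\le N$. Consider a deterministic protocol on inputs $U_1,\dots,U_n$ whose output satisfies $\|\hat w\|\le1$. Suppose that one of the following holds:*

*(i) Its cost is at most $k\lfloor\theta c_0nb\rfloor$, and $\tau=nN$.*

*(ii) $n=2$, it has $k$ rounds and cost at most $s$, and $\tau=N+2ks/b$.*

*If $\tau\le cb$, then for $k<j\le N$,*

$$\mathbb E\langle\hat w,v_j\rangle^2\le2^{2k+2-j}+(nN)^C(n-1)^{CN}\xi.$$

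### 4.3 Communication Complexity

**Theorem 4.6.** *Let $n\ge2$ and $\epsilon\le1/24$, and suppose that*

$$\kappa:=\frac{\min\{L_F,\ \gamma_H/\sqrt n\}}\mu\ge C.$$

*There is $d_0=d_0(n,\kappa,\epsilon)$ such that, for all $d\ge d_0$ and $\alpha\in[0,1/L]$, every protocol that is $\epsilon$-accurate on quadratic losses satisfying Assumptions 1–3 has cost at least*

$$c\,nd\sqrt\kappa\,\log(1/\epsilon).$$

*For $n=2$ one can take $d_0=(\kappa/\epsilon)^C$, and both hard losses are strongly convex.*

**Theorem 4.7.** *Let $n$ be even, $\epsilon\le1/24$, $\kappa'=\min\{L_F,\gamma_H\}/\mu\ge C$ and $d\ge(\kappa'/\epsilon)^C$. Suppose that a protocol is $\epsilon$-accurate on strongly convex quadratic losses satisfying Assumptions 1–3. Then it has at least $c\sqrt{\kappa'}\log(1/\epsilon)$ rounds, or its cost is at least $(\epsilon/\kappa')^Cd^2$.*

This is the bound of [7] without the span condition. The second alternative is needed, because users with quadratic losses can upload their Hessians in one round.

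**Theorem 4.8.** *Suppose that each $F_i$ is differentiable, Assumption 3 holds, $\epsilon\le1/2$ and $d\ge\log(nL_F/(\mu\epsilon))$. Then $\lceil\log_2(1/\epsilon)\rceil$ epochs of Algorithm 1, started from $x_0=0$ and $D=1$, give an $\epsilon$-accurate protocol of cost at most*

$$C\,nd\sqrt{L_F/\mu}\,\log(1/\epsilon)\,\log n.$$

There are two regimes in which to compare these bounds. If $\gamma_H\ge\sqrt nL_F$, Theorems 4.6 and 4.8 differ only by the factor $\log n$. If the users are more similar, the lower bound reads $c\,dn^{3/4}\sqrt{\gamma_H/\mu}\log(1/\epsilon)$. Up to logarithms, this is $d$ times the number of vectors exchanged by the method of [9] for $\alpha=0$. We do not analyze a quantized version of that method.

**Corollary 4.9.** *Consider two users with quadratic losses, $0\prec\mu_0I\preceq H_i\preceq LI$ and $\|w^*\|\le1$, who adapt by $t$ gradient steps of size $\alpha\in[0,1/L)$. Let*

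$$\psi(h)=h(1-\alpha h)^{2t},\qquad\kappa_\psi=\frac{\max_{[\mu_0,L]}\psi}{\min_{[\mu_0,L]}\psi}.$$

*If $\kappa_\psi\ge C$, $\epsilon\le1/24$ and $d\ge(\kappa_\psi/\epsilon)^C$, then the least cost of an $\epsilon$-accurate protocol is $\Theta(d\sqrt{\kappa_\psi}\log(1/\epsilon))$.*

For $t=1$ and $\mu_0\le L/3$, we have $\kappa_\psi\ge\psi(L/3)/\psi(\mu_0)\ge4L/(27\mu_0)$. So one adaptation step never saves more than a constant factor in worst-case communication. Several steps can cost much more. If $\mu_0=L/2$ and $\alpha=1/(2L)$, then $\kappa_\psi\ge\frac12(3/2)^{2t}$. The cost per coordinate of locating the best initialization is then exponential in $t$.

**Remark 4.10.** For $n=2$ and $\alpha=0$, the hard losses are least-squares objectives. A streaming algorithm that reads their rows in $p$ passes gives a protocol with $2p$ rounds, whose messages are its memory states. By Theorem 4.7, in high dimension, least squares with $d^{2-\Omega(1)}$ bits of memory needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes.

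## 5 Conclusion

We determined the worst-case number of bits needed to minimize a strongly convex federated objective, personalized or not, up to a factor $\log n$. On sufficiently heterogeneous users, no local computation or encoding improves on quantized acceleration by more than that factor.

The results have limits. For $n\ge3$, the individual hard losses in Theorem 4.6 are nonconvex, and $d_0$ is not explicit. Quadratic losses do not satisfy the global gradient bound assumed in [1]. Finally, our lower bounds apply to every nonconvex class that contains these quadratics, but we do not determine the optimal bit complexity of such classes.

## References

[1] A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning: a meta-learning approach. arXiv:2002.07948, 2020.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

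[3] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[4] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[5] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

[6] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[8] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.

[9] D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. NeurIPS, 2023.

[10] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.

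[11] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[14] Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS, 2017.

[15] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

[16] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. IEEE Trans. Inf. Theory, 2022.

[17] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

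[18] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[19] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[21] B. Collins, C. Male. The strong asymptotic freeness of Haar and deterministic matrices. Ann. Sci. Éc. Norm. Supér., 2014.

[22] C. Akemann, P. Ostrand. Computing norms in group C\*-algebras. Amer. J. Math., 1976.

# Appendix

## A Intermediate Notes

We use four standard facts.

**(A1) Concentration** [20, Chapter 5]. Let $m\ge3$, and consider Haar measure on either component of $O(m)$. A function that is $\Lambda$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-cmt^2/\Lambda^2)$. In particular, the projection of a uniform unit vector of $\mathbb R^m$ onto a fixed $r$-dimensional subspace has norm above $\sqrt{r/m}+t$ with probability at most $\exp(-cmt^2)$.

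**(A2) The norm of $S$** [21, 22]. For fixed $n$, $\|U_1+\dots+U_n\|\to2\sqrt{n-1}$ in probability as $b\to\infty$. Hence $\|S\|\to2$. For $n=2$ we need only the deterministic bound $\|S\|\le2$.

**(A3) Rectangles.** In a deterministic protocol, the inputs that produce a given prefix of the transcript form a product set. Independent inputs therefore remain independent given a prefix.

**(A4) Conditioning a Haar matrix.** Let $U$ be uniform among the orthogonal matrices with a prescribed restriction to $E$. Then $U$ acts as a Haar isometry from $E^\perp$ to $(UE)^\perp$. After $Ux$ or $U^\top x$ is observed for a fixed $x$, its law has the same form, with $\dim E$ larger by at most one.

The vector $U(I-P_E)x$ is uniform on a sphere in $(UE)^\perp$. So, for a fixed subspace $Y$ and $\|x\|\le1$,

$$\mathbb E\|P_YUx\|^2\le\|P_Ex\|^2+\frac{\dim Y}{b-\dim E}.\tag{5}$$

If $b-\dim E\ge2$, this also holds conditionally on $\det U$.

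## B Proof of Lemma 4.2

We have $z_{j+1,i}=v_j-u_{j,i}/\sqrt{n-1}$ and $R_iu_{j,i}=z_{j,i}$. Hence

$$v_{j+1}=Sv_j-\frac1{n-1}\sum_iz_{j,i}.$$

The last sum is $ne$ for $j=1$ and $(n-1)v_{j-1}$ for $j\ge2$. Thus

$$Se=v_1,\qquad Sv_1=v_2+\tfrac n{n-1}e,\qquad Sv_j=v_{j+1}+v_{j-1}\quad(j\ge2).$$

Substituting these identities and $2+\eta=q+1/q$ gives (4).

Call a word $(i_1,\dots,i_\ell)$ *reduced* if adjacent letters differ. Take such a word with $1\le\ell\le b/2$, and put $x_0=e$ and $x_t=R_{i_t}x_{t-1}$. Each $x_t$ is a unit vector in one of the two coordinate blocks. Let $\delta_t$ be the norm of its projection onto $\mathrm{span}(x_0,\dots,x_{t-1})$, with $\delta_0=0$.

Given $x_0,\dots,x_t$, the matrix $R_{i_{t+1}}$ has been revealed only on a subspace of $\mathrm{span}(x_0,\dots,x_{t-1})$, because $i_{t+1}\ne i_t$. By (5),

$$\mathbb E\delta_{t+1}^2\le\mathbb E\delta_t^2+\frac{t+1}{b-\ell}.$$

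It follows that $\mathbb E\langle e,x_\ell\rangle^2\le2\ell^2/b$.

The vector $u_{j,i}$ equals $(n-1)^{-(j-1)/2}$ times the sum of the images of $e$ under the $(n-1)^{j-1}$ reduced words of length $j$ that end in $i$. Since $R_i^2=I$, the inner product of the images under two distinct words has the form $\langle e,x_\ell\rangle$, for a nonempty reduced word with $\ell\le2N+2$. Summing over pairs of words proves the second claim. ∎

## C Proof of Lemma 4.3

Let $H(M)$ be the span of the top $r$ eigenvectors of $\mathbb E[zz^\top\mid M]$. Put $z'=P_{H(M)}z$ and $z''=z-z'$. That matrix has trace at most one, so

$$\mathbb E[\|z'\|^2\mid M]=\mathcal K(z\mid M),\qquad\mathbb E[z''z''^\top\mid M]\preceq I/r.\tag{6}$$

For each value $m$ of $M$ with positive probability, define a seminorm on fixed matrices $G$ by

$$\phi_m(G)^2=\mathbb E\big[\|P_{Y(V,m)}Gz''\|^2\mid M=m\big].$$

By (6), $\phi_m(G)\le\|G\|_F/\sqrt r$. By (A3), $U$ and $V$ are independent given $M$. Therefore

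$$\mathbb E\|P_YUz''\|^2=\mathbb E\,\phi_M(U)^2\le\mathbb E\max_m\phi_m(U)^2.$$

Now take $U$ with its original law, conditioned only on $\det U$. For each fixed $m$, (5) and (6) give $\mathbb E\,\phi_m(U)^2\le\tau/r+2r/b$. By (A1), $\phi_m(U)$ exceeds its mean by $t$ with probability at most $\exp(-cbrt^2)$. There are at most $2^s$ values of $m$, so

$$\mathbb E\max_m\phi_m(U)^2\le C\Big(\frac\tau r+\frac rb+\frac{s+1}{br}\Big)\le C\xi^2.$$

Vectors $x,y$ in the unit ball satisfy $\|x\|^2\le\|y\|^2+2\|x-y\|$. Hence

$$\mathbb E\|P_YUz\|^2\le\mathbb E\|P_YUz'\|^2+C\xi.\tag{7}$$

The lemma follows from (6) and $\|P_YUz'\|\le\|z'\|$. ∎

## D Proof of Lemma 4.4

We keep the notation of Appendix C. The plan is to build, from $U$ and $M^-$, a small subspace $W$ that accounts for the directions in which a short message from Alice could reveal much of $U$. Given $U$ and $M^-$, this subspace will be independent of Bob's input.

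**Step 1: bad inputs.** Fix a value $m^-$ of the prefix. Given an input $V$ and a string $a\in\{0,1\}^{\lfloor c_0b\rfloor}$, continue the protocol from $m^-$ to length $s$, reading Alice's bits from $a$. Discard $a$ if it runs out. Otherwise call the result $m(V,a)$. This transcript does not depend on $U$. If $M^-=m^-$ and $\chi=0$, the real transcript equals $m(V,a)$ for some $a$. On transcripts of probability zero, define $H$ and $Y$ arbitrarily.

For each transcript $m$ and each subspace $W\supseteq E$, fix a $1/2$-net of the unit sphere of $(I-P_W)H(m)$ with at most $5^r$ points. Say that $V$ is *bad for $W$* if there are a transcript $m=m(V,a)$ and a point $x$ of the corresponding net such that

$$\|P_{Y(V,m)+UW}\,Ux\|^2>\theta/4.\tag{8}$$

The norm of a linear map is at most twice its maximum on a $1/2$-net. So if $V$ is not bad for $W$, every $m=m(V,a)$ satisfies

$$\|P_{Y(V,m)+UW}\,Ux\|^2\le\theta\|x\|^2\qquad\text{for all }x\in(I-P_W)H(m).\tag{9}$$

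**Step 2: constructing the subspace.** Suppose that $\dim W\le b/2$, and that $x\perp W$ is a fixed unit vector. Given $U$ on $W$, the vector $Ux$ is uniform on the unit sphere of $(UW)^\perp$. For fixed $V$ and $m$, the projection in (8) is then its projection onto a fixed subspace of $(UW)^\perp$ of dimension at most $r$. Since $r/b$ is small, (A1) bounds the conditional probability of (8) by $\exp(-c_1b)$, for an absolute constant $c_1\in(0,1)$. Set $c_0=c_1/4$ and $\ell=\lceil4\tau/c_1\rceil$.

For every possible prefix $m^-$, draw a list $V_1,\dots,V_b$ of independent samples from the law of $V$ given $M^-=m^-$. All lists are independent of $(U,V)$. Process each list in order, starting from $W_1=E$. Call the index $t$ bad if $V_t$ is bad for $W_t$. At each of the first $\ell$ bad indices, set $W_{t+1}=W_t+\mathrm{span}(x)$, where $x$ is the first witness of (8). At every other index, set $W_{t+1}=W_t$. Then

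$$\dim W_t\le\tau+\ell\le C\tau\le r.$$

We claim that, with probability at least $1-\exp(-b)$, every list has fewer than $\ell$ bad indices. Condition on all the lists. A *record* specifies a prefix, $\ell$ increasing indices, and, for each index, a string $a$ and a position in the net. There are at most $2^s(b\,2^{c_0b}5^r)^\ell$ records.

A record determines the successive subspaces $W$ and $Y$, and the orthonormal witnesses $x$, without reference to $U$. Reveal the images of the witnesses one at a time. The probability that all $\ell$ of them satisfy (8) is at most $\exp(-c_1b\ell)$. When $\tau/b$ is small enough, $b\,2^{c_0b}5^r\le\exp(c_1b/2)$. The union bound over records is therefore at most

$$2^{\tau b}\exp(-c_1b\ell/2)\le\exp(-b),$$

which proves the claim.

**Step 3: coupling with Bob's input.** Choose $t$ uniformly from $\{1,\dots,b\}$, independently of everything else. In the list belonging to the real prefix $M^-$, set $W=W_t$, and replace Bob's input by $V_t$. By (A3), this replacement preserves the joint law of $(U,M^-,V)$. From now on, $V$, $z$, $M$, $Y$ and $\chi$ refer to the run on the new input.

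The subspace $W$ uses only earlier entries of the list, so it is independent of $V$ given $(U,M^-)$. Together with (A3), this shows that the law of $V$ given $(U,M^-,W)$ is its law given $M^-$. It also shows that the law of $V$ given $(U,M,W)$ is its law given $M$. By the definition of $\mathcal K$ and by (6),

$$\mathbb E\|P_Wz\|^2\le\mathbb E\,\mathcal K(z\mid M^-),\qquad\mathbb E\|P_Wz''\|^2\le C\tau/r\le C\xi^2.$$

Consequently,

$$\mathbb E\|P_Wz'\|^2\le\mathbb E\,\mathcal K(z\mid M^-)+C\xi.\tag{10}$$

By Step 2, $V$ is bad for $W$ with probability at most $\ell/b+\exp(-b)\le C\xi$.

**Step 4: conclusion.** Suppose that $\chi=0$ and that $V$ is not bad for $W$. Let $x=(I-P_W)z'$. The vector $UP_Wz'$ lies in $UW$. Both $Ux$ and its projection onto $Y+UW$ are orthogonal to $UW$. By (9),

$$\begin{aligned}\|P_YUz'\|^2&\le\|P_{Y+UW}Uz'\|^2=\|P_Wz'\|^2+\|P_{Y+UW}Ux\|^2\\&\le\|P_Wz'\|^2+\theta\|x\|^2=(1-\theta)\|P_Wz'\|^2+\theta\|z'\|^2.\end{aligned}$$

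In the other cases we use $\|P_YUz'\|^2\le\|z'\|^2\le1$. So in all cases,

$$\|P_YUz'\|^2\le(1-\theta)\|P_Wz'\|^2+(\theta+\chi)\|z'\|^2+\mathbf 1\{V\text{ is bad for }W\}.$$

Take expectations, note that $\chi$ is a function of $M$, and apply (6), (7) and (10). ∎

## E Proof of Proposition 4.5

In this proof, $\delta$ denotes a common bound of the form $(nN)^C(n-1)^{CN}\xi$ on the additive errors.

Let $\mathcal G_j$ be generated by all $u_{j',i}$ with $j'<j$. It determines every $z_{j,i}$, so given $\mathcal G_j$ the vector $u_{j,i}$ depends only on $U_i$. By induction and (A4), the matrices $U_i$ are independent given $\mathcal G_j$, and each is uniform subject to its restriction to a subspace of dimension less than $j$. By (A3), they stay independent if a prefix of the transcript is also given. Note also that $\|u_{j,i}\|^2=\|z_{j,i}\|^2\le(n-1)^{j-1}$.

**Case (i).** Pad the transcript and divide it into $k$ blocks of $\lfloor\theta c_0nb\rfloor$ bits. Let $M_t$ consist of the first $t$ blocks, and define

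$$\mathcal F_{j,t}=\sigma(\mathcal G_j,M_t),\qquad m_j(t)=\frac1n\sum_i\mathbb E\,\mathcal K(u_{j,i}\mid\mathcal F_{j,t}).$$

*Sums of users' vectors.* Fix $j$ and $t$. Abbreviate $\mathcal F=\mathcal F_{j,t}$, $u_l=u_{j,l}$ and $\bar u_l=\mathbb E[u_l\mid\mathcal F]$. For any set of users and any subspace $Y$ of dimension at most $r$, conditional independence gives

$$\begin{aligned}\mathbb E\Big[\big\|P_Y\sum_lu_l\big\|^2\,\Big|\,\mathcal F\Big]&\le\big\|\sum_l\bar u_l\big\|^2+\sum_l\mathbb E\big[\|P_Y(u_l-\bar u_l)\|^2\mid\mathcal F\big]\\&\le\sum_l\mathbb E\big[\|P_{Y+\mathrm{span}(\bar u_l)}u_l\|^2\mid\mathcal F\big]+\sum_{l\ne l'}\langle\bar u_l,\bar u_{l'}\rangle.\end{aligned}$$

Each term of the first sum is at most $\mathcal K(u_l\mid\mathcal F)+(n-1)^N/r$, since the extra dimension adds at most the $(r+1)$-st eigenvalue. For $l\ne l'$, conditional independence gives $\mathbb E\langle\bar u_l,\bar u_{l'}\rangle=\mathbb E\langle u_l,u_{l'}\rangle$, which Lemma 4.2 bounds. Therefore

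$$\frac1n\sum_i\mathbb E\,\mathcal K(z_{j+1,i}\mid\mathcal F_{j,t})\le m_j(t)+\delta,\qquad\mathbb E\,\mathcal K(v_j\mid\mathcal F_{j,t})\le2m_j(t)+\delta.\tag{11}$$

*One link of the chain.* Fix $i$, $j<N$ and $t\ge1$, and condition on $\mathcal G_j$ and $u_{j,i}$. Let Alice be user $i$, with $U=U_i$ or $U=U_i^\top$ according to the coordinate block that contains $z_{j+1,i}$. Let Bob hold all the other matrices. His input determines $z_{j+1,i}$, which we rescale by $(n-1)^{-N/2}$.

Under this conditioning, the subspace that attains $\mathcal K(u_{j+1,i}\mid\mathcal F_{j+1,t})$ is a function of Bob's input and $M_t$. So Lemma 4.4 applies with $M=M_t$ and $M^-=M_{t-1}$. By independence, conditioning on $u_{j,i}$ does not change the conditional laws of $z_{j+1,i}$. We obtain

$$\begin{aligned}\mathbb E\,\mathcal K(u_{j+1,i}\mid\mathcal F_{j+1,t})\le{}&(1-\theta)\,\mathbb E\,\mathcal K(z_{j+1,i}\mid\mathcal F_{j,t-1})\\&+\mathbb E\big[(\theta+\chi_i)\,\mathcal K(z_{j+1,i}\mid\mathcal F_{j,t})\big]+\delta,\end{aligned}\tag{12}$$

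where $\chi_i$ indicates that user $i$ sends more than $c_0b$ bits in block $t$.

*Users who send many bits.* The length of a block forces $\sum_i\chi_i<\theta n$. If $n\le36$, every $\chi_i$ is therefore zero. If $n>36$, then $1/(n-1)\le\theta$, and the identity $z_{j+1,i}=v_j-u_{j,i}/\sqrt{n-1}$ gives

$$\mathcal K(z_{j+1,i}\mid\mathcal F_{j,t})\le2\,\mathcal K(v_j\mid\mathcal F_{j,t})+2\theta\,\mathcal K(u_{j,i}\mid\mathcal F_{j,t}).$$

By (11), the terms of (12) that contain $\chi_i$ then have average at most $6\theta m_j(t)+\delta$.

*The recursion.* Averaging (12) over $i$ and using (11),

$$m_{j+1}(t)\le(1-\theta)\,m_j(t-1)+\theta'\,m_j(t)+3\delta.\tag{13}$$

Here $\theta'=\theta$ if $n\le36$, and $\theta'=7\theta$ otherwise. In both cases $\theta'\le1/4$ and $1-\theta+\theta'\le n-1$.

For the boundary values, $m_1(t)\le1$ and $m_1(0)=r/b\le\delta$. Lemma 4.3 with an empty transcript, together with (11), gives $m_{j+1}(0)\le m_j(0)+2\delta$. Hence $m_j(0)\le2j\delta$. Induction on $j$ in (13) now yields

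$$m_j(t)\le2^{2t+1-j}+3j(n-1)^j\delta.$$

The output is a function of $M_k$ with norm at most one, so $\mathbb E\langle\hat w,v_j\rangle^2\le\mathbb E\,\mathcal K(v_j\mid\mathcal F_{j,k})$. The claim follows from (11).

**Case (ii).** Pad every message to $s$ bits. Let $M_t$ consist of the first $t$ rounds, and define $m_j(t)$ as before. Both (11) and the bound $m_j(0)\le2j\delta$ still hold.

Use the same two-player reduction for user $i$, but let $M$ consist of $M_{t-1}$ and that user's message in round $t$. The other message of round $t$ is a function of Bob's input and $M_{t-1}$, so Lemma 4.3 applies. Given $M_{t-1}$, Alice's message is independent of Bob's input, so $\mathcal K(z\mid M)=\mathcal K(z\mid M_{t-1})$. Hence

$$m_{j+1}(t)\le m_j(t-1)+2\delta.$$

It follows that $m_j(k)\le2j\delta$ for $j>k$, and we conclude as in case (i). ∎

## F Proofs of Theorems 4.6 and 4.7 and Corollary 4.9

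We may assume that $d$ is even. Otherwise, add one coordinate on which every $F_i$ equals $\beta\eta w_d^2/2$.

**Step 1: the family (3) is hard.** Let $\eta$ be below a small absolute constant. Then $q\ge2^{-1/4}$ and $\log(1/q)=\Theta(\sqrt\eta)$. Choose:

- $J$, the largest integer with $q^J>12\epsilon$;
- $N$, the smallest integer with $q^N\le\eta q^J/48$;
- $k=\lfloor J/4\rfloor-10$.

Then $k=\Theta(\eta^{-1/2}\log(1/\epsilon))$ and $N=O(\eta^{-1/2}\log(1/(\eta\epsilon)))$.

Consider a deterministic protocol as in Proposition 4.5. Below, $o(1)$ denotes errors that come from Lemma 4.2, Proposition 4.5 and (A2). We need them to be below $c\epsilon^2$, with probability at least $0.99$ where they are random.

In case (i), they vanish as $b\to\infty$, uniformly over protocols. For $n=2$, the factors $(n-1)^{CN}$ equal one and the limit in (A2) is not needed. It then suffices that $\tau/b\le(\eta\epsilon)^C$. After enlarging $C$, this holds when $d\ge(\eta\epsilon)^{-C}$ and, in case (ii), $s\le(\eta\epsilon)^Cd^2$.

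By Lemma 4.2, the vectors $e,v_1,\dots,v_{N+1}$ are orthogonal up to $o(1)$, and $\|v_j\|^2=n/(n-1)+o(1)$. With probability $1-o(1)$ we also have $\|S\|\le2+\eta/2$. On this event, (4) gives

$$\|w^*-w_N\|\le\frac{4q^N}\eta\le\frac{q^J}{12}.\tag{14}$$

Since $\|w_N\|^2\le2\lambda^2/(1-q^2)+o(1)=\frac12+o(1)$, it follows that $\|w^*\|\le1$.

We test the output against the tail $h=\lambda\sum_{j=J}^Nq^jv_j$. Both $\|h\|^2$ and $\langle w_N,h\rangle$ equal $\rho^2+o(1)$, where

$$\rho^2=\frac n{4(n-1)}\big(q^{2J}-q^{2N+2}\big)\ge\frac{q^{2J}}8.$$

On the other hand, Proposition 4.5 and $2^{-J/4}\le q^J$ give

$$\mathbb E|\langle\hat w,h\rangle|\le\frac{q^J}2\sum_{j\ge J}2^{k+1-j/2}+o(1)\le4q^J2^{k-J/2}+o(1)\le\frac{q^{2J}}{256}+o(1).$$

By Markov's inequality, $|\langle\hat w,h\rangle|\le\rho^2/2$ with probability at least $15/16-o(1)$. In that case,

$$\|\hat w-w_N\|\ge\frac{\langle w_N-\hat w,h\rangle}{\|h\|}\ge\frac{\rho^2/2-o(1)}{\sqrt{\rho^2+o(1)}}\ge\frac{q^J}6.$$

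Combining this with (14), with probability at least $0.9$ we have

$$\|S\|\le2+\eta/2,\qquad\|w^*\|\le1,\qquad\|\hat w-w^*\|\ge q^J/12>\epsilon.\tag{15}$$

The restriction $\|\hat w\|\le1$ loses nothing, because projecting onto the unit ball does not increase the distance to a point of that ball. For a randomized protocol, apply (15) to each value of the random string and average. There is then a fixed instance that satisfies the first two conditions of (15) and on which the protocol fails with probability at least $0.9$.

**Step 2: proof of Theorem 4.6.** Take $\beta=\kappa\mu/60$ and $\eta=120/\kappa$. When $\|S\|\le2+\eta/2$, the spectrum of $\nabla^2F$ lies in $[\beta\eta/2,6\beta]\subseteq[\mu,L_F]$. So Assumption 3 holds on the instance from Step 1. Also,

$$\|\nabla^2F_i\|\le\beta(3+\sqrt{2n})\le4\beta\sqrt n\le\gamma_H/15.$$

It remains to produce the losses. Let $\psi(h)=h(1-\alpha h)^2$. Since $\alpha\gamma_H\le1$, on $[-\gamma_H/6,\gamma_H/6]$ we have

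$$\psi'(h)=(1-\alpha h)(1-3\alpha h)\ge5/12.$$

The image of this interval under $\psi$ therefore contains $[-\gamma_H/15,\gamma_H/15]$. Using this branch of the inverse, set

$$H_i=\psi^{-1}(\nabla^2F_i),\qquad c_i=\beta\zeta(I-\alpha H_i)^{-2}e.$$

These depend only on $U_i$, and (2) gives (3). Since $\|H_i\|\le\gamma_H/6$, Assumptions 1 and 2 hold.

By case (i) of Step 1, every $\epsilon$-accurate protocol has cost above $k\lfloor\theta c_0nb\rfloor\ge c\,nd\sqrt\kappa\log(1/\epsilon)$. For $n=2$, the eigenvalues of $\nabla^2F_i$ are $\beta\eta$ and $\beta(4+\eta)$, so $H_i\succ0$.

**Step 3: proof of Theorem 4.7.** Use the two-user instance of Step 2, for which $\kappa'/\sqrt2\le\kappa\le\kappa'$. Give each of its two losses to half of the $n$ users. This preserves $F$ and Assumptions 1–3. Two players can simulate any $n$-user protocol with the same rounds and cost, so case (ii) of Step 1 applies.

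**Step 4: proof of Corollary 4.9.** Here $\nabla^2F_i=\psi(H_i)$ with $\psi(h)=h(1-\alpha h)^{2t}$. Theorem 4.8, with $\mu=\min\psi$ and $L_F=\max\psi$, gives the upper bound.

For the lower bound, take $\eta=4/(\kappa_\psi-1)$ and $\beta=(\min\psi)/\eta$. The two eigenvalues of $\nabla^2F_i$ in (3) are then $\min\psi$ and $\max\psi$. Let $H_i$ have the same eigenspaces, with preimages of these values in $[\mu_0,L]$ as its eigenvalues. Put $c_i=\beta\zeta(I-\alpha H_i)^{-2t}e$, and apply Step 1. ∎

## G Proof of Theorem 4.8

We first analyze the run in which every sum is decoded correctly.

**Convergence.** Let $g_t=\nabla F(y_t)$, $p_t=x_0-\sum_{l\le t}a_lg_l$ and $F^*=F(w^*)$. Then $\|\tilde g_t-g_t\|\le\sigma/2$ and $\|\tilde p_t-p_t\|\le a_T\sigma/2$. Smoothness gives

$$F(x_t)\le F(y_t)+\frac{\sigma^2-\|g_t\|^2}{2L_F}.$$

Convexity and the definition of $y_t$ give

$$A_t(F(y_t)-F^*)\le A_{t-1}(F(x_{t-1})-F^*)+a_t\langle g_t,\tilde p_{t-1}-w^*\rangle.$$

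Since $p_t=p_{t-1}-a_tg_t$, the last term is at most

$$\tfrac12\|p_{t-1}-w^*\|^2-\tfrac12\|p_t-w^*\|^2+a_t^2\|g_t\|^2+\tfrac12a_T^2\sigma^2.$$

Put $\Phi_t=A_t(F(x_t)-F^*)+\frac12\|p_t-w^*\|^2$. Because $2a_t^2\le A_t/(2L_F)\le4a_t^2$, these inequalities combine to

$$\Phi_t\le\Phi_{t-1}-a_t^2\|g_t\|^2+5a_T^2\sigma^2.$$

Summing over $t$, with $\Phi_0\le D^2/2$ and $5Ta_T^2\sigma^2=D^2/2$, we get

$$A_T(F(x_T)-F^*)+\sum_{t=1}^Ta_t^2\|g_t\|^2\le D^2.\tag{16}$$

Strong convexity now gives $\|x_T-w^*\|^2\le32L_FD^2/(\mu T^2)\le D^2/4$. So each epoch halves the bound on the distance.

**Size of the sums.** The integer sums $Z$ that determine $\tilde g_t$ and $\tilde p_t-\tilde p_{t-1}$ both satisfy

$$\|Z\|\le n\sqrt d\,(1+\|g_t\|/\sigma).$$

By (16), $\sum_t(t/T)^2\|g_t\|^2/\sigma^2\le10T$. In particular $\|g_t\|/\sigma\le4T^{3/2}$, so $\|Z\|\le2^{Cd}$ by the assumption on $d$. By Jensen's inequality,

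$$\sum_{t=1}^T\log\Big(2+\frac{\|g_t\|}\sigma\Big)\le\sum_{t=1}^T\log\frac Tt+\sum_{t=1}^T\log\Big(2+\frac{t\|g_t\|}{T\sigma}\Big)\le CT.\tag{17}$$

**Computing a sum.** Suppose that user $i$ holds $Z_i\in\mathbb Z^d$, and let $Z=\sum_iZ_i$. Fix a large absolute constant $C_1$. For $l=1,2,4,\dots$, do the following.

1. Take a prime $\pi\in[2^{C_1ld},2^{C_1ld+1}]$ and a shared uniform vector $\omega\in\mathbb F_\pi^d$.
2. Each user sends $\langle\omega,Z_i\rangle\bmod\pi$, and the server adds these values.
3. If some $Z'\in\mathbb Z^d$ with $\|Z'\|\le2^l\sqrt d$ has the resulting hash, the server returns it and stops.

There are at most $2^{(l+4)d}$ candidates at stage $l$. Every candidate $Z'\ne Z$ differs from $Z$ modulo $\pi$, so it matches with probability $1/\pi$. The probability of a wrong answer is therefore at most $2^{-(C_1-6)d}$.

The procedure stops at the latest when $2^l\sqrt d\ge\|Z\|$. Each user thus sends $O(d\log(2+\|Z\|/\sqrt d))$ bits. By (17), an epoch costs $O(ndT\log n)$ bits in total.

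The whole run computes $2T\lceil\log_2(1/\epsilon)\rceil\le2^{Cd}$ sums. For large enough $C_1$, all of them are correct with probability at least $2/3$. Stopping the protocol if it exceeds the stated budget makes the cost bound hold on every run. ∎
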